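# The Worst-Case Transmission Delay Margin of the Zero-Gradient-Sum Algorithm with Quadratic Costs Is Infinite for Commuting Hessians and of Order 1/N Otherwise

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalar consensus on a fixed strongly connected network tolerates all bounded transmission delays. We determine when the zero-gradient-sum (ZGS) algorithm with quadratic costs shares this property: it does so if and only if the Hessians commute. For every noncommuting set of Hessians that is uniformly positive definite, the worst-case margin for time-varying transmission delays over balanced digraphs with $N$ agents has exact order $1/N$, at fixed gain and degree bound. On large directed rings, one slow sinusoidal delay of size $O(1/N)$, common to all links, causes exponential divergence. So does a constant delay of that size under slow switching. For smooth strongly convex costs on switching, balanced, strongly connected digraphs, we prove convergence to a neighbourhood of the optimum under a time-dependent event trigger. The condition limits the mismatch between the link delays and the delay that agents apply to their own states, and its order in the spectral gap cannot be improved.

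## Keywords

Distributed Convex Optimization, Zero-Gradient-Sum Algorithm, Delay Margin, Time-Varying Delays, Switching Network, Directed Network, Parametric Resonance

## 1. Introduction

In distributed convex optimization, $N$ agents with private strongly convex costs $f_i:\mathbb R^n\to\mathbb R$ cooperate to find

$$x^*=\arg\min_x F(x),\qquad F=\sum_{i=1}^N f_i. \tag{1}$$

The ZGS algorithm of Lu and Tang [1] starts each agent at its own minimizer and multiplies a consensus term by the inverse local Hessian. It has been extended to event-triggered communication on digraphs [2], to delays with switching [3], and to delays with event triggering [4]. Ye [5] combined these features and obtained a sufficient bound on the delay.

The protocol in [5] applies one delay $\tau(t)$ both to the received states and to the agent's own state. An agent must therefore reproduce a fluctuating channel delay exactly. In ordinary consensus, delaying one's own state leads to a finite margin [6], but this can be avoided: if only the received states are delayed, agreement is reached under all bounded time-varying delays [7]. Recent work contrasts this robustness with the fragility of periodic agreement trajectories [8].

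It is thus natural to ask whether the delay restrictions for ZGS come only from the self-delay, and how accurately the self-delay must match the channel. To our knowledge, these questions are open even for quadratic costs, where ZGS is the matrix-weighted averaging used in distributed Kalman filtering [1, Example 4]. The contributions are as follows.

1) Compared with [3]–[5], the link delays may differ from the self-delay. Theorem 1 allows a self-delay that is independent of the connectivity, and a mismatch of the order of the square root of the spectral gap. The final error is at most proportional to the mismatch.

2) Theorem 2, the main result, shows that this order is necessary. For **any** two noncommuting Hessians, an $O(1/N)$ mismatch makes ZGS diverge on all sufficiently large directed rings. The Hessians may be arbitrarily close to the identity.

3) For quadratic costs, Theorems 3 and 4 show that the delay-independent theory of [7] extends to ZGS exactly when the Hessians commute. The worst-case margin is either infinite or of order $1/N$.

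Theorem 2 rests on parametric resonance. A long ring supports weakly damped rotating waves. With commuting Hessians, the energy that a periodic delay feeds into a wave escapes to its higher harmonics. Noncommuting Hessians can remove the third harmonic and trap that energy. A similar contrast between equidistant and nonequidistant spectra is known for vibrating cavities [9].

Section 2 contains the preliminaries, Section 3 the theorems and proofs, Section 4 an example, and Section 5 the conclusion.

**Notations:** $\mathrm i$ is the imaginary unit, $X^{\mathsf H}$ is the conjugate transpose, and $[A,B]=AB-BA$. Euclidean and operator norms are written $\|\cdot\|$. The states $x_i$ are stacked into $x$, and $L$ also stands for $L\otimes I_n$. The minimizer of $f_i$ is $x_i^*$.

## 2. Problem Description and Preliminaries

A digraph on $N\ge2$ nodes has weights $a_{ij}\ge0$, with $a_{ii}=0$ and $a_{ij}>0$ when $i$ receives from $j$. Its in-degrees are $d_i=\sum_ja_{ij}$ and its Laplacian is $L=\operatorname{diag}(d_i)-[a_{ij}]$. It is *balanced* if $\mathbf 1^TL=0$. In the *directed ring*, agent $j$ receives only from agent $j-1$ modulo $N$.

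Every balanced digraph is a positive combination of directed cycles of length at most $N$. For an undirected graph, cycles of length 2 suffice. The next lemma is standard.

**Lemma 1.** *Let the digraph be balanced, with $d_i\le\Delta$.*

*(i) The adjacency matrix has norm at most $\Delta$. For real $x$, both $\|Lx\|^2$ and $\|L^Tx\|^2$ are at most $2\Delta\,x^TLx$.*

*(ii) If the digraph is a positive combination of cycles of length at most $l$, then $x^{\mathsf H}Lx$ lies in the sector $|\arg z|\le\pi/2-\pi/l$ for all complex $x$.*

**Proof.** Part (i) follows from the Cauchy–Schwarz inequality and $2x^TLx=\sum a_{ij}\|x_i-x_j\|^2$. For (ii), the Laplacian of a cycle of length $l'\le l$ is normal, and its eigenvalues $1-e^{2\pi\mathrm ij/l'}$ lie in this convex sector. ∎

**Lemma 2.** [7] *On a fixed strongly connected digraph with bounded measurable delays, every solution of the scalar system $\dot\xi_i=\sum_ja_{ij}(\xi_j(t-\tau_{ij}(t))-\xi_i(t))$ converges to a common limit.*

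**Lemma 3.** [10, Theorem VI.14] *Let $\mathcal C(\nu)$ be an analytic family of compact operators on a Hilbert space, defined on a connected open set. If $I+\mathcal C(\nu)$ is invertible at one point, it is invertible outside a discrete set.*

The next lemma supplies a wave without a third harmonic. Given positive definite $A,B$ and lengths $p,q>0$, put $\ell=p+q$. Let $H(\theta)=A$ on $[0,p]$ and $H(\theta)=B$ on $(p,\ell]$. For an integer $k$, let $\mathcal X_k$ be the space of solutions of

$$X'(\theta)=-\mathrm ikH(\theta)X(\theta),\qquad X(\ell)=X(0). \tag{2}$$

Note that $\mathcal X_{-k}=\overline{\mathcal X_k}$.

**Lemma 4.** *Suppose that the real positive definite matrices $A,B$ have no common eigenvector. After exchanging them if necessary, there are $p,q>0$ such that $\mathcal X_3=\{0\}$ and some $X\in\mathcal X_1$ satisfies $\int_0^\ell X^TX\,d\theta\ne0$.*

**Proof.** For real $p,q$, put $U(p,q)=e^{\mathrm ipA/2}e^{\mathrm iqB}e^{\mathrm ipA/2}$. When $p,q>0$, the map $X\mapsto X(p/2)$ identifies $\mathcal X_k$ with $\ker(U(kp,kq)-I)$. We first work with small negative $p$ and then shift it.

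Let $\mu$ be the least eigenvalue of $A^{-1}B$. Since $A\neq B$, we may assume $\mu<1$. Put $D=B-\mu A\ge0$ and $\mathcal K=\ker D$. Near the origin, the symmetric Baker–Campbell–Hausdorff formula [11, Section III.4] gives $U=e^{\mathrm i\Theta}$ with Hermitian

$$\Theta(p,q)=pA+qB+\tfrac{p^2q}{24}[A,[A,B]]+\tfrac{pq^2}{12}[B,[A,B]]+O\big((|p|+|q|)^5\big).$$

Take $p=-\mu q-\rho q^3$ with $\rho$ bounded. For $k=1,3$,

$$\frac{\Theta(kp,kq)}{kq}=D+q^2(k^2Y-\rho A)+O(q^4),\qquad Y=\tfrac{\mu^2}{24}[A,[A,D]]-\tfrac{\mu}{12}[B,[A,D]]. \tag{3}$$

For $v\in\mathcal K$, expanding the commutators gives

$$v^TYv=\tfrac{\mu^2}{12}(Av)^TD(Av)\ge0.$$

This form is not identically zero. Otherwise $A\mathcal K\subset\mathcal K$, and $\mathcal K$ would contain a common eigenvector.

Write $Y_{\mathcal K},A_{\mathcal K}$ for the compressions to $\mathcal K$. Let $\rho_0$ be the smallest positive root of $\det(Y_{\mathcal K}-\rho A_{\mathcal K})$. Then $\rho_0/9$ is not a root, so $9Y_{\mathcal K}-\rho A_{\mathcal K}$ is nonsingular on a small closed interval $J$ centred at $\rho_0$.

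As $q\to0$, the $\dim\mathcal K$ small eigenvalues of (3), divided by $q^2$, tend to those of $k^2Y_{\mathcal K}-\rho A_{\mathcal K}$, uniformly on $J$. The other eigenvalues stay away from zero. Hence, for every small $q>0$:

- one ordered eigenvalue of $-\mathrm i\log U(p,q)$ has strictly opposite signs at the two ends of $J$;
- $U(3p,3q)-I$ is invertible throughout $J$.

Fix such a $q$. By simultaneous Diophantine approximation, there are arbitrarily large $p_0$ with $W=e^{\mathrm ip_0A/2}$ arbitrarily close to $I$. Since

$$U(k(p_0+p),kq)=W^kU(kp,kq)W^k,$$

both properties survive the shift by a suitable $p_0$ with $\|W-I\|\le q^2$. The intermediate value theorem then gives $\tilde p=p_0+p>0$ for which $\mathcal X_1\ne\{0\}$ and $\mathcal X_3=\{0\}$.

Since $\overline U=U^{-1}$, we can choose $X\in\mathcal X_1$ with $v=X(\tilde p/2)$ a real unit vector. The first arc contributes

$$v^TA^{-1}\sin(\tilde pA)v=-\mu q+O(q^2)$$

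to $\int X^TX$. On the second arc $X=v+O(q)$, which contributes $q+O(q^2)$. The total $(1-\mu)q+O(q^2)$ is nonzero if $q$ was chosen small enough. ∎

## 3. Main Results

The convergence theorem uses three assumptions.

**Assumption 1.** The weights $a_{ij}(t)$ are measurable. At each time the digraph is balanced, $d_i\le\Delta$, and the second smallest eigenvalue of the $N\times N$ matrix $(L+L^T)/2$ is at least $\lambda>0$.

**Assumption 2.** Each $f_i$ is twice continuously differentiable, with $mI\le\nabla^2f_i\le MI$ and $m>0$. Put $\kappa=M/m$.

**Assumption 3.** The link delays $\tau_{ij}(t)$ are measurable. The self-delay $\tau(t)$ is continuously differentiable, with $\dot\tau\le h$ for some $h\in[0,1)$. All delays lie in $[0,d]$, and $|\tau_{ij}(t)-\tau(t)|\le\delta$.

Let $\hat x_i$ be the last state broadcast by agent $i$. The agent broadcasts again when

$$\|\hat x_i(t)-x_i(t)\|\ge ce^{-\alpha t},\qquad \alpha>0. \tag{4}$$

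This is the trigger of [5] without its state-dependent term. By convention, $c=0$ means continuous communication, $\hat x=x$. With gain $\gamma>0$, the algorithm is

$$\dot x_i(t)=\gamma\big(\nabla^2f_i(x_i(t))\big)^{-1}\sum_ja_{ij}(t)\big[\hat x_j(t-\tau_{ij}(t))-\hat x_i(t-\tau(t))\big], \tag{5}$$

where $x_i(t)=\hat x_i(t)=x_i^*$ for $t\le0$.

**Remark 1.** For $\delta=0$, (5) is the protocol of [5], and the gradient sum stays zero. For $\delta>0$ that sum can drift, so a common limit need not be exactly optimal. Pure transmission delay is the case $\tau\equiv0$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that*

$$4d+\delta\sqrt{\frac{8\kappa\Delta}{(1-h)\lambda}}<\frac{m}{\gamma\Delta}. \tag{6}$$

*Then the states of (5) converge exponentially to a common limit $x_\infty$ with $\|x_\infty-x^*\|\le K\delta$. Here $K$ depends only on $N$, the stated constants and the initial state, and stays bounded as $\delta\downarrow0$. If $c>0$, there is no Zeno behaviour.*

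**Proof.** We adapt the Lyapunov function of [1] to a drifting gradient sum. Put $y_i=\nabla f_i(x_i)$ and

$$V=\min_z\sum_i\big[f_i(z)-f_i(x_i)-y_i^T(z-x_i)\big].$$

Let $\bar x$ be the minimizer and put $\xi_i=x_i-\bar x$. As a function of $y$, $V$ is the sum of the convex conjugates of the $f_i$ at $y_i$, minus the conjugate of $F$ at $\sum y_i$. Hence $\dot V=\xi^T\dot y$.

Put $E=(x^TLx)^{1/2}$. Strong convexity and the choice $z=\frac1N\sum x_i$ give

$$\tfrac m2\|\xi\|^2\le V\le\tfrac{M}{2\lambda}E^2. \tag{7}$$

Let $J(t)=[t-\tau(t)-\delta,\ t-\tau(t)+\delta]\cap[t-d,t]$, and define

$$u_j(t)=\int_{t-d}^t\|\dot x_j\|,\qquad v_j(t)=\int_{J(t)}\|\dot x_j\|.$$

Equation (5) reads $\dot y=\gamma(-Lx(t-\tau)+g+r)$. The mismatch term satisfies $\|g_i\|\le\sum_ja_{ij}v_j$, and the triggering error satisfies $\|r\|\le2\Delta\sqrt N\,ce^{-\alpha(t-d)}$. Lemma 1 and (7) yield

$$\dot V\le\gamma E\Big[-E+\sqrt{2\Delta}\,\|u\|+\sqrt{\kappa/\lambda}\,\big(\Delta\|v\|+\|r\|\big)\Big]. \tag{8}$$

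Comparing every delayed state in (5) with the current one also gives

$$m\|\dot x\|\le\gamma\big[\sqrt{2\Delta}\,E+2\Delta\|u\|+\|r\|\big]. \tag{9}$$

For $0<\rho<\alpha$, write $|w|^2=\int_0^Te^{2\rho t}\|w\|^2dt$. A given instant belongs to $J(t)$ for a set of times $t$ of length at most $2\delta/(1-h)$. The Cauchy–Schwarz inequality therefore gives

$$|u|\le de^{\rho d}|\dot x|,\qquad |v|\le\frac{2\delta e^{\rho d}}{\sqrt{1-h}}\,|\dot x|. \tag{10}$$

Put $\vartheta=\gamma\Delta e^{\rho d}/m$. For small $\rho$ we have $2\vartheta d<1$, and (9) gives

$$(1-2\vartheta d)\,|\dot x|\le\tfrac\gamma m\big(\sqrt{2\Delta}\,|E|+|r|\big).$$

Integrating the derivative of $e^{2\rho t}V$, we obtain

$$e^{2\rho T}V(T)+\gamma b\,|E|^2\le V(0)+K_1|E|\,|r|,$$

where $K_1$ is independent of $T$ and

$$b=1-\frac{\rho M}{\gamma\lambda}-\frac{\vartheta}{1-2\vartheta d}\left(2d+\delta\sqrt{\frac{8\kappa\Delta}{(1-h)\lambda}}\right).$$

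By (6), $b>0$ for small $\rho$. Thus $|E|$, $|\dot x|$ and $e^{2\rho T}V(T)$ are bounded uniformly in $T$. It follows that $x$ is bounded, and then so is $\dot x$.

If $c>0$, consecutive events of one agent before time $T$ are at least $ce^{-\alpha T}/\sup\|\dot x\|$ apart, which excludes Zeno behaviour. Moreover, $\int_t^\infty\|\dot x\|=O(e^{-\rho t})$ and $V\to0$. This proves exponential convergence to a common limit.

Finally, balance gives

$$\nabla F(x_\infty)=\gamma\int_0^\infty\sum_{i,j}a_{ij}\big[\hat x_j(t-\tau_{ij})-\hat x_j(t-\tau)\big]dt.$$

Each bracket is bounded by the variation of $\hat x_j$ on $J(t)$, and the total variation of $\hat x_j$ is at most that of $x_j$. Hence

$$Nm\,\|x_\infty-x^*\|\le\frac{2\gamma\Delta\delta}{1-h}\sum_j\int_0^\infty\|\dot x_j\|\,dt.\qquad∎$$

**Remark 2.** The ring with unit weights has $\lambda=2\sin^2(\pi/N)$. For a constant self-delay below $m/(4\gamma)$, condition (6) thus permits a mismatch of order $1/N$. The next theorem shows that this order is sharp.

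**Definition 1.** For quadratic costs with given Hessians, algorithm (5) is *divergent* if there is a nonzero $b\in\mathbb R^{nN}$ such that

$$\limsup_{t\to\infty}t^{-1}\ln\|x(t)\|>0\qquad\text{whenever }|b^Tx(0)|>c.$$

Under continuous communication this covers almost every choice of the local minimizers.

We set $\gamma=1$ in the next theorem, which only rescales time.

**Theorem 2.** *Let $A,B\ge mI$ be real symmetric matrices with $m>0$ and $AB\ne BA$, and let $0\le\tau_0<m/2$. There is $C>0$ such that, for every sufficiently large $N$, the directed ring can be split into two arcs, carrying quadratic costs with Hessians $A$ and $B$, with the following properties.*

*(a) With unit weights and $\tau\equiv\tau_0$, algorithm (5) is divergent for a common link delay*

$$\tau_0+\frac{C_0+C_1\cos(\Omega t+\phi_0)}{N},\qquad 0<C_1<C_0\le C,\quad 0<\Omega\le \frac CN.$$

*If $\tau_0>0$, one can instead take $C_0=0$ and $C_1\le C$, so that the self-delay equals the mean link delay.*

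*(b) With $\tau\equiv0$, algorithm (5) is divergent for a constant common link delay of at most $C/N$, together with a periodic switching of the common weight between $1$ and $1/2$. The dwell time is at least $\sqrt N/C$.*

**Proof.** The orthogonal complement of all common eigenvectors of $A$ and $B$ is nonzero and invariant. Projecting onto it, we may assume that there is no common eigenvector.

Take $p,q,\ell$ from Lemma 4 and put $\varepsilon=\ell/N$. Let $H_j=A$ for $j\le\lfloor p/\varepsilon\rfloor$ and $H_j=B$ otherwise, and write $\mathbf H=\operatorname{diag}(H_j)$. Real constants $\chi,\psi_0,\psi_1$, independent of $N$, will be chosen in Step 3. Put

$$\omega=\varepsilon(1+\chi\varepsilon),\qquad \psi(\phi)=\psi_0+2\psi_1\cos2\phi.$$

To treat (a) and (b) together, let $\psi_N$ be any uniformly bounded real $\pi$-periodic functions converging weak-* to $\psi$. Consider

$$H_j\dot x_j(t+\tau_0)=x_{j-1}\big(t-\varepsilon\psi_N(\omega t)\big)-x_j(t). \tag{11}$$

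Steps 1–4 show that (11) has a growing Floquet solution for all large $N$. It is enough to prove this along subsequences on which the fractional part of $p/\varepsilon$ has a limit $r\in[0,1]$.

*Step 1: The Floquet equation.* Identify $\mathbb C^{nN}$ with the step functions of mesh $\varepsilon$ in $L^2(\mathbb R/\ell\mathbb Z;\mathbb C^n)$, and extend matrices by zero on the orthogonal complement. Let $\mathcal Z$ be the $L^2$ space of functions

$$z(\phi,\theta)=\sum_{k\text{ odd}}z_k(\theta)e^{\mathrm ik\phi}.$$

For $\operatorname{Re}\nu>0$, put $s_k=\mathrm ik\omega+\varepsilon^2\nu$ and $w_k=s_ke^{s_k\tau_0}$. We seek $x(t)=\sum_ks_k^{-1}z_ke^{s_kt}$, so that $\dot x(t)=e^{\varepsilon^2\nu t}z(\omega t)$. Writing the delayed term in (11) as $x_{j-1}(t)$ minus an integral of $\dot x_{j-1}$ gives

$$T_N(\nu)z:=z+\mathcal R_N(\nu)\mathcal B_N(\nu)z=0. \tag{12}$$

Here $\mathcal R_N$ acts on the $k$th harmonic as $R_{N,k}=\varepsilon s_k(w_k\mathbf H+L)^{-1}$, and

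$$(\mathcal B_Nz)(\phi,\theta)=\int_0^{\psi_N(\phi)}e^{-\varepsilon^3\nu u}\,z(\phi-\varepsilon\omega u,\ \theta-\varepsilon)\,du.$$

A nonzero solution of (12) lies in the range of $\mathcal R_N$. It is therefore a step function of $\theta$ and gives a growing solution of (11).

For bounded $\nu_N$, the operators $\mathcal B_N(\nu_N)$ are uniformly bounded. By continuity of translations, $\mathcal B_Nz-\psi_Nz\to0$ for each fixed $z$. Hence

$$\mathcal B_N(\nu_N)z\to\psi z\quad\text{weakly}. \tag{13}$$

*Step 2: The limit of $\mathcal R_N$.* Let $s\ne0$, $\operatorname{Re}s\ge0$ and $w=se^{s\tau_0}$. Then $|w|\ge|s|$. The identity $1/w=1/s-\int_0^{\tau_0}e^{-su}du$ gives $\operatorname{Re}w\ge-\tau_0|w|^2$.

Put $g=w\mathbf Hx$ and $f=g+Lx$. On the ring, $\operatorname{Re}x^{\mathsf H}Lx=\frac12\|Lx\|^2$, so

$$\tfrac12\|f-g\|^2=\operatorname{Re}x^{\mathsf H}f-(\operatorname{Re}w)\,x^{\mathsf H}\mathbf Hx\le\frac{\|g\|\,\|f\|}{m|w|}+\frac{\tau_0}{m}\|g\|^2.$$

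Therefore $(\frac12-\frac{\tau_0}m)\|g\|\le(1+\frac1{m|w|})\|f\|$, while $|s|\,\|x\|\le\|g\|/m$. So $R_{N,k}$ exists. For $\nu$ in any compact set and $N$ large, it satisfies

$$\|R_{N,k}\|\le K_0\big(\varepsilon+1/|k|\big)\quad\text{for all odd }k, \tag{14}$$

where $K_0$ depends only on $m$ and $\tau_0$.

Now fix $k$. Put $P_0=I$ and $P_j=(I+w_kH_1)\cdots(I+w_kH_j)$. With $x_0=x_N$, the equation $(w_k\mathbf H+L)x=f$ becomes

$$P_jx_j=x_0+\sum_{l=1}^jP_{l-1}f_l,\qquad (P_N-I)x_0=\sum_{l=1}^NP_{l-1}f_l. \tag{15}$$

Taylor expansion gives $I+w_kH_j=e^{\mathrm ik\varepsilon H_j}\big(I+\varepsilon^2Q(H_j)+O(\varepsilon^3)\big)$, where

$$Q(H)=(\nu+\mathrm ik\chi)H+k^2\big(\tfrac12H^2-\tau_0H\big).$$

Let $\Phi$ be the unitary fundamental matrix of the differential equation in (2), with $\Phi(0)=I$. Multiplying the expansions gives $P_j=\Phi(j\varepsilon)^{\mathsf H}+O(\varepsilon)$ and

$$P_N=\big(I+\varepsilon Z+o(\varepsilon)\big)\Phi(\ell)^{\mathsf H},\qquad Z=\int_0^\ell\Phi^{\mathsf H}Q(H)\Phi\,d\theta+\mathrm ikr\,\Phi(p)^{\mathsf H}(B-A)\Phi(p).$$

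The last term accounts for rounding the arc length and is skew-Hermitian. Since $\tau_0<m/2$, the Hermitian part of $Z$ is positive definite.

Let $\Pi$ be the orthogonal projection onto $\ker(\Phi(\ell)-I)$. Block inversion gives

$$\varepsilon(P_N-I)^{-1}\to\Pi(\Pi Z\Pi)^{-1}\Pi,$$

with the inverse taken on the range of $\Pi$.

Let the columns of $X_k$ be a basis of $\mathcal X_k$, chosen so that $\int X_k^{\mathsf H}HX_k=I$ and $X_{-k}=\overline{X_k}$. Since $\varepsilon s_k=\mathrm ik\varepsilon^2+O(\varepsilon^3)$, formula (15) shows that $R_{N,k}$ converges in operator norm to

$$R_kf=\mathrm ik\,X_k\big[(\nu+\mathrm ik\chi)I+\Gamma_k\big]^{-1}\int_0^\ell X_k^{\mathsf H}f\,d\theta, \tag{16}$$

where

$$\Gamma_k=k^2\int_0^\ell X_k^{\mathsf H}\big(\tfrac12H^2-\tau_0H\big)X_k\,d\theta+\mathrm ikr\,X_k(p)^{\mathsf H}(B-A)X_k(p).$$

If $\mathcal X_k=\{0\}$, then $R_k=0$.

By (14), $\mathcal R_N(\nu)$ converges in norm to $\mathcal R(\nu)=\bigoplus_kR_k$, locally uniformly in $\operatorname{Re}\nu>0$. The limit is analytic. It is compact because each $R_k$ has finite rank and $\|R_k\|\le K_0/|k|$. The same bound and (16) give $\|\mathcal R(\nu)\|\to0$ as $\nu\to+\infty$.

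*Step 3: Resonance in the limit.* Put $T(\nu)=I+\mathcal R(\nu)\psi$. By a unitary change of basis, make $\Lambda=\int X_1^{\mathsf H}X_1$ real and diagonal. The symmetric matrix $G=\int X_1^TX_1$ is nonzero by Lemma 4.

Take $z=X_1u\,e^{\mathrm i\phi}+\overline{X_1}v\,e^{-\mathrm i\phi}$. The product $\psi z$ contains only the harmonics $\pm1$ and $\pm3$, and **$R_{\pm3}=0$ by Lemma 4**. Hence $T(\nu)z=0$ whenever $(u,v)$ is an eigenvector, with eigenvalue $\nu$, of

$$\mathcal M-\begin{pmatrix}\Gamma_1&0\\0&\overline{\Gamma_1}\end{pmatrix},\qquad \mathcal M=\begin{pmatrix}-\mathrm i(\chi I+\psi_0\Lambda)&-\mathrm i\psi_1\overline G\\ \mathrm i\psi_1G&\mathrm i(\chi I+\psi_0\Lambda)\end{pmatrix}. \tag{17}$$

Choose indices with $G_{ab}\ne0$, and first take $\psi_0=1$ and $\chi=-(\Lambda_{aa}+\Lambda_{bb})/2$. At $\psi_1=0$, the matrix $\mathcal M$ is diagonal and purely imaginary, and its $a$th upper entry equals its $b$th lower entry.

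The coefficient of $\psi_1$, compressed to this eigenspace, is Hermitian, traceless and nonzero. It therefore has an eigenvalue $\sigma>0$. By first-order perturbation, $\mathcal M$ has an eigenvalue with real part $\sigma\psi_1+o(\psi_1)$. Fix a small $\psi_1\in(0,1/6)$ for which this is positive.

Now multiply $(\chi,\psi_0,\psi_1)$ by a large common factor. This multiplies $\mathcal M$ by the same factor and leaves $\Gamma_1$ unchanged. One factor thus ensures that, for every $r\in[0,1]$, the matrix (17) has an eigenvalue $\nu_0$ with $\operatorname{Re}\nu_0>0$.

The choice $\chi=\psi_0=0$ with $\psi_1$ large also works, since $\mathcal M$ is then itself Hermitian, traceless and nonzero.

*Step 4: Return to finite $N$.* By Lemma 3, there is a closed disc $\mathbb D$ in the open right half-plane, centred at $\nu_0$, on whose boundary $T$ is invertible.

Suppose that, along a subsequence, (12) has no nonzero solution with $\nu\in\mathbb D$. For large $N$, the operator $T_N-I$ is a compact operator plus one of norm less than 1. So $T_N$ is Fredholm of index zero, and hence invertible on $\mathbb D$.

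Let $z_0\ne0$ satisfy $T(\nu_0)z_0=0$. By (13) and compactness, $T_N(\nu_0)z_0\to0$, so $\|T_N(\nu_0)^{-1}\|\to\infty$. The maximum principle gives $\nu_N\in\partial\mathbb D$ and unit vectors $z_N$ with $T_N(\nu_N)z_N\to0$.

Pass to a subsequence with $\nu_N\to\nu_*$. Then $z_N=-\mathcal R(\nu_*)\mathcal B_Nz_N+o(1)$, so a further subsequence converges to a unit vector $z_*$. By (13), $T(\nu_*)z_*=0$, a contradiction.

Thus, for all large $N$, (11) has a nonzero solution satisfying

$$x(t+\pi/\omega)=\varrho\,x(t),\qquad|\varrho|>1. \tag{18}$$

*Step 5: The ZGS initialization.* Shift time by $\tau_0$ and write (11) as $\mathcal Px=0$, where $\mathcal Px$ is $\mathbf H\dot x(t)$ plus the delayed terms. On functions satisfying (18), $\mathcal P$ is a compact perturbation of the isomorphism $\mathbf H\frac{d}{dt}$ from the Sobolev space $W^{1,2}$ to $L^2$. It has a kernel, so it has a cokernel.

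There is therefore $\eta\ne0$, with $\eta(t+\pi/\omega)=\varrho^{-1}\eta(t)$, that annihilates the range of $\mathcal P$ over one period. Testing with $\sum_{l\in\mathbb Z}\varrho^{-l}g(\cdot+l\pi/\omega)$ gives

$$\int_{\mathbb R}\eta^T\mathcal Pg\,dt=0. \tag{19}$$

This holds for every locally Lipschitz $g$ that vanishes on a left half-line and grows subexponentially together with its derivative.

We claim that $\eta^TL\not\equiv0$. Otherwise all the components $\eta_j$ equal one function $\eta_0$. Let $\mathcal Y$ be the span of its essential values. The vectors $\int\eta_0\dot\varphi$, for scalar test functions $\varphi$, span $\mathcal Y$, because no linear functional of $\eta_0$ can be a nonzero constant.

Taking $g$ in (19) to be supported on agent $j$ shows that $H_j\int\eta_0\dot\varphi$ belongs to $\mathcal Y$ and does not depend on $j$. So $A=B$ on $\mathcal Y$ and $A\mathcal Y\subset\mathcal Y$. This gives a common eigenvector, a contradiction.

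Choose $t_0$ with $\tilde b^T=\int_{t_0}^\infty\eta^TL\,dt\ne0$, and start the algorithm at $t_0$ from the constant history $x^0$. The function $g=x-x^0$ vanishes before $t_0$. Afterwards $\mathcal Pg=-Lx^0+e$, where the triggering error satisfies $\|e\|\le2c\sqrt N$. If $x$ grows subexponentially, (19) gives

$$|\tilde b^Tx^0|\le2c\sqrt N\int_{t_0}^\infty\|\eta\|\,dt.$$

A multiple of the real or imaginary part of $\tilde b$ therefore satisfies Definition 1. Moving $t_0$ to the origin and taking $\psi_N=\psi$ proves (a).

*Step 6: Switching.* Carry out the construction with $\tau_0=0$, and put $\psi_*=\frac43\psi_0$. Since $\psi_1<\psi_0/6$, the values of $\psi/\psi_*$ lie in a compact subset of $(\frac12,1)$.

Divide $[0,\pi]$ into $\lfloor\sqrt N\rfloor$ equal cells. On each cell let $a_N$ equal first $1$ and then $\frac12$, with the same mean as $\psi/\psi_*$. Extend $a_N$ periodically.

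Use the constant link delay $\varepsilon\psi_*$ and the common weight $a_N(\omega t')$, where the new time $t'$ is defined by $dt'/dt=a_N(\omega t')$. In this time the system is (11), with $\psi_*/2\le\psi_N\le\psi_*$. Moreover, $\psi_N=\psi_*a_N$ except within $O(N^{-2})$ of the $O(\sqrt N)$ jumps in each period.

Hence $\psi_N\to\psi$ weak-*, and Steps 1–5 apply. Each weight is held for a time at least proportional to $N^{-1/2}/\omega$, which has order $\sqrt N$. ∎

We now consider quadratic costs with Hessians $H_i$ on a fixed digraph, with continuous communication and pure transmission delays:

$$H_i\dot x_i(t)=\gamma\sum_ja_{ij}\big[x_j(t-\tau_{ij}(t))-x_i(t)\big]. \tag{20}$$

**Definition 2.** The *delay margin* of (20) is the supremum of those $d$ for which the states converge to a common limit, for all measurable delays in $[0,d]$ and all continuous initial histories.

**Theorem 3.** *On any strongly connected digraph, the delay margin of (20) is infinite if and only if $H_1,\dots,H_N$ commute.*

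**Proof.** Commuting Hessians can be diagonalized together, and Lemma 2 then applies to each coordinate.

For the converse we use delays to select past values, in the spirit of Chazan and Miranker [12]. We combine this with an extreme-point argument familiar from multipliers of normed spaces [13].

Put $p_{ij}=a_{ij}/d_i$ and $S_i=\exp(-\gamma d_iH_i^{-1})$, so that $0<S_i<I$. If the Hessians do not commute, they have a minimal common invariant subspace of dimension at least 2. Restricting to it, we may assume that $n\ge2$ and that the $S_i$ have no proper nonzero common invariant subspace.

Let each agent have a finite list of recorded past states. An *input* for agent $i$ is a vector $\sum_jp_{ij}z_j$, where $z_j$ is a convex combination of the records of agent $j$. A *step* takes two inputs $u,v$ for agent $i$ and adds $S_iu+(I-S_i)v$ to its records.

Delays realize a step with arbitrary accuracy. The choice $\tau_{ij}(t)=t-t'$ delivers the fixed value $x_j(t')$, and rapid alternation between such values approximates a convex combination. Feeding agent $i$ with $u$ for a long time and then with $v$ for one time unit performs the step. The other agents receive fixed records in the meantime.

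Start with the records $\pm e_1,\dots,\pm e_n$ at every agent, where $e_l$ are the coordinate vectors. Let $\mathcal K_i$ be the convex hull of everything agent $i$ can record in finitely many steps. This set is symmetric and contains a neighbourhood of zero.

Let $g_i$ be its support function, with values in $[0,\infty]$. Steps with $u=v$ give $g_i\ge\sum_jp_{ij}g_j$. Considering the smallest $g_i(z)$ and using strong connectivity, we see that all the $g_i$ equal one function $g$. General steps then give

$$g(z)\ge g(S_iz)+g(z-S_iz). \tag{21}$$

The subspace $\{g<\infty\}$ is therefore invariant under every $S_i$, so it is $\mathbb R^n$ or $\{0\}$.

In the first case $g$ is a norm, and equality holds in (21). Let $z$ be an extreme point of its unit ball. Then $z=S_iz+(z-S_iz)$ expresses $z$ as a convex combination of two unit vectors, so $S_iz$ is parallel to $z$. This makes $z$ a common eigenvector, which is impossible.

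Hence $\mathcal K_i=\mathbb R^n$ for all $i$, and finitely many steps produce the records $\pm2e_1,\dots,\pm2e_n$ at every agent. Fix the coefficients of these steps, and end the round by feeding all agents with fixed records for a long time.

The ideal round is a linear map from the initial records and states to the new records and final states. It does not depend on the initial states, and it has the eigenvalue 2. A sufficiently accurate realization therefore has spectral radius greater than 1. Repeating it gives periodic delays, bounded by twice the length of a round, under which some solution is unbounded. ∎

For a nonempty set $\mathcal H$ of real symmetric $n\times n$ matrices, all at least $mI$, let $d_N(\mathcal H)$ be the infimum of the delay margins of (20). The infimum runs over all balanced, strongly connected digraphs with $N$ nodes and $d_i\le\Delta$, and over all choices $H_i\in\mathcal H$.

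**Theorem 4.** *If the matrices in $\mathcal H$ commute, then $d_N(\mathcal H)=\infty$. Otherwise there is a constant $C_{\mathcal H}$ such that, for all $N\ge2$,*

$$\frac{m\sin(\pi/N)}{\gamma\Delta}\ \le\ d_N(\mathcal H)\ \le\ \frac{C_{\mathcal H}}{\gamma\Delta N}. \tag{22}$$

*If one of these digraphs is a positive combination of cycles of length at most $l$, its margin is at least $m\sin(\pi/l)/(\gamma\Delta)$.*

**Proof.** The commuting case follows from Theorem 3. Otherwise, Theorem 2(a) with $\tau_0=0$ gives the upper bound for large $N$, after rescaling time by $\gamma\Delta$. Theorem 3 covers the finitely many remaining $N$.

It remains to prove the last statement, which for $l=N$ gives the lower bound. Let $s\ne0$, $\operatorname{Re}s\ge0$ and $f=(s\mathbf H+\gamma L)x$. By Lemma 1(ii), the angle between $s\,x^{\mathsf H}\mathbf Hx$ and $x^{\mathsf H}Lx$ is at most $\pi-\pi/l$. Hence $|x^{\mathsf H}f|\ge m|s|\sin(\pi/l)\|x\|^2$, and

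$$\big\|\gamma s(s\mathbf H+\gamma L)^{-1}\big\|\le\frac{\gamma}{m\sin(\pi/l)}. \tag{23}$$

This proper rational function has no pole in the closed right half-plane. For small $\rho>0$, the bound therefore holds on $\operatorname{Re}s\ge-\rho$ with an arbitrarily small increase.

Restart the system at time $d$, so that its history is Lipschitz. Write (20) as $\mathbf H\dot x=-\gamma Lx+\gamma g$, where $\|g_i\|\le\sum_ja_{ij}\int_{t-d}^t\|\dot x_j\|$. The function in (23) is the transfer function from $g$ to $\dot x$, and the free response of $\dot x$ decays exponentially.

In the weighted norm of (10), Plancherel's theorem gives

$$|\dot x|\le K_2+\left(\frac{\gamma\Delta d}{m\sin(\pi/l)}+o(1)\right)|\dot x|\qquad(\rho\to0),$$

with $K_2$ independent of $T$. If $\gamma\Delta d<m\sin(\pi/l)$, then $|\dot x|$ is bounded uniformly in $T$. Thus $x$ converges, and (20) forces its limit to lie in $\ker L$. ∎

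**Remark 3.** The $1/N$ law needs both direction and time variation. On undirected graphs $l=2$, so the margin is at least $m/(\gamma\Delta)$ for every $N$. On a fixed balanced digraph, constant delays of any size cannot make (20) diverge. Indeed, the standard functional

$$\sum_ix_i^TH_ix_i+\gamma\sum_{i,j}a_{ij}\int_{t-\tau_{ij}}^t\|x_j\|^2$$

has derivative $-\gamma\sum_{i,j}a_{ij}\|x_i(t)-x_j(t-\tau_{ij})\|^2$.

## 4. Numerical Example

We evaluate the resonance condition in a planar case. The numbers come from the formulas above, not from a simulation. Let $\gamma=1$, $\tau_0=0$, $p=q=\pi/12$, and

$$A=\begin{pmatrix}13&0\\0&7\end{pmatrix},\qquad B=\begin{pmatrix}10&3\\3&10\end{pmatrix}.$$

Take $N$ even, so that each Hessian occupies half of the ring and $r=0$. Direct multiplication gives

$$U(p,q)=\frac{e^{5\pi\mathrm i/3}}{2}\begin{pmatrix}1+\mathrm i&\mathrm i\sqrt2\\ \mathrm i\sqrt2&1-\mathrm i\end{pmatrix}.$$

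Its eigenvalues are $1$ and $e^{4\pi\mathrm i/3}$, while those of $U(3p,3q)$ are $-e^{\pm\pi\mathrm i/3}$. So $\dim\mathcal X_1=1$ and $\mathcal X_3=\{0\}$.

The real unit eigenvector $v$ for the eigenvalue 1 has $v_{1,2}^2=\frac12(1\pm1/\sqrt3)$. For the wave with $X(p/2)=v$, the two arcs contribute equally, and

$$\int_0^\ell X^TX=\frac{2v_1^2}{13}\sin\frac{13\pi}{12}+\frac{2v_2^2}{7}\sin\frac{7\pi}{12}\approx0.02692,$$

$$\frac12\int_0^\ell\|HX\|^2=\frac{\pi}{12}\big(109+20\sqrt3\big)\approx37.61.$$

With $\chi=-\psi_0\Lambda$, the matrix (17) has a positive eigenvalue exactly when $\psi_1$ exceeds the ratio of the second number to the first, about $1397$. This corresponds to $C_1=2\ell\psi_1\approx1463$.

Consequently, for all large even $N$, the common link delay

$$\frac{1500}{N}\big(1+\cos(\Omega t+\phi_0)\big)$$

makes the algorithm divergent, for a suitable phase and a frequency $\Omega=\frac{\pi}{3N}+O(N^{-2})$.

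Under continuous communication, Theorem 4 shows that every delay bound below $7\sin(\pi/N)$ is safe. If $B$ is replaced by $\operatorname{diag}(7,13)$, which has the same eigenvalues, every bounded delay is safe.

## 5. Conclusion

For quadratic costs on a fixed strongly connected network, ZGS reaches agreement under all bounded transmission delays exactly when the Hessians commute. Otherwise its worst-case margin on balanced digraphs has order $1/N$. The exact matching of self-delay and link delay assumed in [5] is therefore essential: no mismatch tolerance independent of the network size exists at fixed gain. For general smooth strongly convex costs, a mismatch satisfying (6) preserves convergence and causes an error at most proportional to the mismatch.

The constant in the upper bound depends on the Hessians, and we have not estimated the network size at which Theorem 2 begins to apply. The sharp constant in (22) remains open.

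## References

[1] Lu, J. and Tang, C.Y. (2012) Zero-Gradient-Sum Algorithms for Distributed Convex Optimization: The Continuous-Time Case. *IEEE Transactions on Automatic Control*, **57**, 2348-2354. arXiv:1104.5422.

[2] Chen, W. and Ren, W. (2016) Event-Triggered Zero-Gradient-Sum Distributed Consensus Optimization over Directed Networks. *Automatica*, **65**, 90-97.

[3] Guo, Z. and Chen, G. (2018) Distributed Zero-Gradient-Sum Algorithm for Convex Optimization with Time-Varying Communication Delays and Switching Networks. *International Journal of Robust and Nonlinear Control*, **28**, 4900-4915.

[4] Liu, J. and Xie, J. (2021) Event-Triggered Zero-Gradient-Sum Distributed Optimization Algorithm with Time-Varying Communication Delays. *International Journal of Systems Science*, **52**, 110-125.

[5] Ye, L. (2022) Event-Triggered Zero-Gradient-Sum Distributed Algorithm for Convex Optimization with Time-Varying Communication Delays and Switching Directed Topologies. *Journal of Applied Mathematics and Physics*, **10**, 1247-1265.

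[6] Bliman, P.-A. and Ferrari-Trecate, G. (2008) Average Consensus Problems in Networks of Agents with Delayed Communications. *Automatica*, **44**, 1985-1995.

[7] Proskurnikov, A.V. and Calafiore, G.C. (2023) Delay Robustness of Consensus Algorithms: Continuous-Time Theory. *IEEE Transactions on Automatic Control*, **68**, 5301-5316.

[8] Barkai, G. and Morărescu, I.-C. (2026) How Network Perturbations Distort Agreement Trajectories in LTI Multi-Agent Systems. arXiv:2607.18913.

[9] Dodonov, V.V. and Klimov, A.B. (1996) Generation and Detection of Photons in a Cavity with a Resonantly Oscillating Boundary. *Physical Review A*, **53**, 2664-2682.

[10] Reed, M. and Simon, B. (1980) *Methods of Modern Mathematical Physics I: Functional Analysis*. Academic Press, New York.

[11] Hairer, E., Lubich, C. and Wanner, G. (2006) *Geometric Numerical Integration*. 2nd Edition, Springer, Berlin.

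[12] Chazan, D. and Miranker, W. (1969) Chaotic Relaxation. *Linear Algebra and Its Applications*, **2**, 199-222.

[13] Behrends, E. (1979) *M-Structure and the Banach-Stone Theorem*. Lecture Notes in Mathematics 736, Springer, Berlin.
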